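# The Vectors Never Settle: Stopping Exact Value Iteration in Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Exact algorithms for partially observable Markov decision processes (POMDPs) store each value function as a minimal set of vectors. Under value iteration the functions converge geometrically. This paper asks whether the sets converge too.

The question comes from the stopping rule of the witness algorithm [Littman, 1994]. That report proves termination when the Bellman residual is computed exactly. Its experiments, however, used a version of a cheaper *weak* bound (its Section 7.2.2), which matches each vector with a single vector of the neighboring iteration. The report observes that this bound is accurate when the two sets are close, but does not ask whether value iteration ever brings them close.

We show that it need not, even in the tiger problem, the standard introductory example of the field. In exact arithmetic, the following hold for the tiger problem at every discount factor from 0.75 to 0.99.

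- The weak residual is bounded away from zero, so the algorithm never stops if the tolerance is small. For discounts of 0.9 and above, a tolerance of $10^{-9}$ is small enough (Theorem 1).
- The vector sets approach no cycle. They follow an irrational rotation and have continuum many subsequential limits (Theorem 2).
- The optimal value function has nine vectors, but the $t$-step value function has $\Theta(t)$ (Theorem 3).

For general POMDPs, it is undecidable whether the weak test ever stops the algorithm (Theorem 4). All these results concern the minimal sets themselves, so they apply to every exact method of computing them.

### 1.1 The tiger problem

The tiger problem [Cassandra *et al.*, 1994] has two doors and two states. In state $s_i$, door $i$ is safe. Listening pays $-1$, leaves the state unchanged, and names the safe door correctly with probability $p=0.85$. Opening the safe door pays $10$, and opening the other pays $-100$. After an opening, the state is redrawn uniformly and the observation is uninformative.

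We fix $0.75\le\gamma\le0.99$ through Section 4 and write
$$q=1-p,\qquad \rho=\frac pq,\qquad \sigma=p^2+q^2=0.745,\qquad \zeta=\frac{pq}{\sigma}=\frac{51}{298},\qquad \kappa=\gamma\sqrt{pq}.$$

### 1.2 Notation

Let $V_t$ be the optimal $t$-step value function, with $V_0=0$ and $V_\infty=V^*$. For finite $t$, let $\mathcal V_t$ be the minimal set of vectors with $V_t(b)=\max_{\alpha\in\mathcal V_t}b\cdot\alpha$. It consists of the policy-tree vectors that are uniquely best at some belief state of full support. Littman's weak bound and weak residual are
$$\mathbf{weak}(\mathcal X,\mathcal Y)=\max_{\alpha\in\mathcal X}\min_{\beta\in\mathcal Y}\max_s\,(\alpha[s]-\beta[s]),$$
$$W_t=\max\{\mathbf{weak}(\mathcal V_t,\mathcal V_{t-1}),\ \mathbf{weak}(\mathcal V_{t-1},\mathcal V_t)\}.$$
The weak test stops when $W_t\le\epsilon$. By Theorem 7 of that report, $W_t\ge\|V_t-V_{t-1}\|_\infty$. Clearly $W_t$ is at most the Hausdorff distance between the two sets, in the maximum norm.

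We write $x^+=\max(x,0)$.

### 1.3 Approach

At each horizon, the agent opens a door once its confidence passes a threshold. Two contradictory observations cancel, so it can face the same borderline decision many times, with different numbers of steps left. The vectors in $\mathcal V_t$ therefore depend on the *order* of the earlier thresholds. The thresholds converge, but their order never stabilizes, and a change of order moves a vector by an amount that does not shrink with $t$.

## 2 Thresholds

Call $b_x=(\rho^x,1)/(\rho^x+1)$ the belief state at *level* $x$, and abbreviate $V_n(b_x)$ to $V_n(x)$. Listening changes the level by $\pm1$, and opening resets it to $0$. Opening door 1 has expected reward $r(x)=110\,b_x[s_1]-100$. Put
$$v_n=V_n(0),\qquad v=V^*(0),\qquad g=(1-\gamma)v.$$
Let $A_n$ be the Q-function of listening minus that of opening door 1, with $n$ steps to go. It is convex in the belief state, and
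$$V_n(x)=r(x)+\gamma v_{n-1}+A_n^+(x)\qquad(x\ge0).\tag{1}$$

### 2.1 The form of the optimal policy

The first lemma uses the classical convexity argument of sequential testing [Arrow *et al.*, 1949].

**Lemma 1** *(Thresholds): For $1\le n\le\infty$ there is a $\theta_n>1$ such that $A_n(x)$ has the sign of $\theta_n-x$. The unique optimal action is to listen if $|x|<\theta_n$, to open door 1 if $x>\theta_n$, and to open door 2 if $x<-\theta_n$. For $x\neq\theta_n$,*
$$11(1-\gamma)\le\frac{A_n(x)}{b_{\theta_n}[s_1]-b_x[s_1]}\le\frac{220}{1-\gamma}.\tag{2}$$

**Proof:** Convexity and symmetry give $V_n\ge v_n$. Listening is therefore worth at least $-1+\gamma v_{n-1}$. It follows that
$$v_n\ge-1+\gamma v_{n-1},\tag{3}$$
and that $A_n>0$ wherever $b[s_1]<0.9$. This includes all levels $x\le1$.

At the corner $b_\infty=(1,0)$ we have $A_n(\infty)=-11+\gamma(V_{n-1}(\infty)-v_{n-1})$. If $V_{n-1}(\infty)-v_{n-1}\le11$, then $A_n(\infty)\le-11(1-\gamma)$, and so $V_n(\infty)=10+\gamma v_{n-1}\le v_n+11$. By induction and passage to the limit, these inequalities hold for all $n\le\infty$.

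The convex function $A_n$ thus has exactly one zero. Every chord ending at that zero has slope at most that of the chord from the zero to the corner, which gives the left half of (2). The right half holds because all policy values lie in an interval of length $110/(1-\gamma)$. Negative levels follow by symmetry. □

### 2.2 Locating the thresholds

Write $\tau=\theta_\infty$, and let $n_0$ be the least integer with $\gamma^{n_0}\le1/25$.

**Lemma 2** *(Location): We have*
$$g+1=\frac{5.72\,\gamma^2}{1+\gamma+\sigma\gamma^2},\tag{4}$$
*so $g$ increases with $\gamma$ and $0.48<g<1.07$. The number $G=-A_\infty(2)$ exceeds $0.48$, and $3/2<\theta_n<2$ for $n_0\le n\le\infty$.*

**Proof:** On the integer levels, let $u$ be the value of listening at $0,\pm1$ and opening the better door elsewhere. Then
$$u(0)=-1+\gamma u(1),\qquad u(1)=-1+\gamma\big((1-\sigma)u(0)+\sigma u(2)\big),$$
and $u(j)=r(j)+\gamma u(0)$ for $j\ge2$. Since $\sigma r(2)=4.975$, the number $(1-\gamma)u(0)$ equals the $g$ given by (4). We use that value of $g$ while verifying that $u=V^*$.

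Put $\bar u=u-r-\gamma u(0)$. Listening preserves the expectation of $r$. Hence its one-step advantage over door 1, computed from $u$, is
$$-1-\gamma g-(1-\gamma)r(x)+\gamma\,\mathbb E\,\bar u(x'),\tag{5}$$
where $x'$ is the next level. This is negative at integers $x\ge3$. From level 2 the chance of stepping down is $\zeta$, so (5) equals $-G$ there, with
$$G=1+\gamma g+(1-\gamma)r(2)-\zeta\big(1+6.5\gamma+(1+\gamma)g\big).$$
Equation 4 gives $0<dg/d\gamma<4$, so $dG/d\gamma<1.07+4-r(2)<0$. At $\gamma=0.99$ we have $G=0.4833\ldots$, so $G>0.48$ throughout.

Also $\bar u(0)$ and $\bar u(1)$ are positive. Thus $u$ satisfies the Bellman equation on the integer levels. These levels are closed under all actions, so $u=V^*$ on them.

Formula 5 also computes $A_\infty(3/2)$, with $V^*$ in place of $u$. Here $r(3/2)<2.41$, the chance of stepping down exceeds $0.198$, and $V^*(1/2)-r(1/2)-\gamma v\ge g+22.5$. The upward step contributes a nonnegative term. Therefore
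$$A_\infty(3/2)\ge-3.41+\gamma(6.865-0.802g)>1.$$

Finally, $v\le V^*\le V^*(\infty)\le v+10$. The Bellman operator is monotone and multiplies constant shifts by $\gamma$, so
$$\gamma^nv\le V^*-V_n\le\gamma^n(v+10).\tag{6}$$
The same bounds hold for each Q-function. Hence $|A_n-A_\infty|\le10\gamma^n\le0.4$ for $n\ge n_0$, which gives $A_n(3/2)>0>A_n(2)$. □

## 3 Oscillation

Let $\lambda=\sqrt\sigma\,e^{i\varphi}$ be the root of $\lambda^2+\lambda+\sigma=0$ in the upper half-plane, and let $\mu=\gamma\lambda$. Then $\cos\varphi=-1/(2\sqrt\sigma)$, so
$$125.39^\circ<\varphi<125.41^\circ.$$
The ratio $\varphi/\pi$ is irrational, because $2\cos2\varphi=-98/149$ is not an algebraic integer.

### 3.1 The value of the uniform belief state

For large $n$, the values $v_n$ obey a linear recurrence with an oscillating mode. We must rule out that the early, nonlinear iterations cancel this mode. Put $D_n=v_n-\gamma v_{n-1}-g$.

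**Lemma 3** *(The oscillation survives): There is a complex number $B$ with $|B|\ge1/200$ such that $D_n=\operatorname{Re}(B\mu^n)$ for all $n\ge n_0$.*

**Proof:** Listening is always optimal at levels 0 and 1, so
$$v_{n+2}=-1-\gamma+\gamma^2\big((1-\sigma)v_n+\sigma V_n(2)\big).$$
Substituting (1) and subtracting the infinite-horizon equation gives
$$D_{n+2}+\gamma D_{n+1}+\sigma\gamma^2D_n=\sigma\gamma^2A_n^+(2)\qquad(n\ge1).\tag{7}$$
Let $N<n_0$ be the last $n$ with $A_n(2)>0$, or $0$ if there is none. For some $B$ we have $D_n=\operatorname{Re}(B\mu^n)$ for all $n>N$. Since $|\mu|<1$,
$$|B|\ge\bar D:=\max(|D_{N+1}|,|D_{N+2}|).$$

If $N=0$, then $D_1=-1-g$ and we are done. Otherwise $N\ge2$, since $A_1(2)<0$. Start from
$$A_N(2)=-1+\gamma\zeta V_{N-1}(1)+\gamma(1-\zeta)V_{N-1}(3)-r(2)-\gamma v_{N-1}.$$
Use $\gamma V_{N-1}(1)=v_N+1$ and (1), and subtract the infinite-horizon equation. This gives
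$$A_N(2)=-G+\zeta D_N+(1-\zeta)\gamma\big(A^+_{N-1}(3)-D_{N-1}\big).$$
Equation 7 at $n=N$ says that $A_N(2)=D_N+e$, where $|e|\le(1+\gamma)\bar D/(\sigma\gamma^2)\le4.18\bar D$. Eliminating $D_N$ by (7) at $n=N-1$, we obtain
$$\frac{G+e}{1-\zeta}=\gamma\big(A^+_{N-1}(3)-\sigma A^+_{N-1}(2)\big)-(1-\sigma)\gamma D_{N-1}+\frac{D_{N+1}}\gamma .$$

The first term on the right is at most zero. Indeed, $A_{N-1}^+$ is convex, it vanishes at the corner, and $b_3[s_2]/b_2[s_2]<0.2<\sigma$. By (3), $-D_{N-1}\le1+g<2.07$, so the second term is below $0.523$. The third is at most $1.34\bar D$.

The left side is at least $0.579-5.05\bar D$. Thus $6.39\bar D\ge0.056$, and $\bar D>1/200$. □

### 3.2 The advantage at the limiting threshold

Let $J$ be the adjacency matrix of a path on three vertices, so that $\|J\|_2=\sqrt2$. The number of walks of length $2k$ from an end vertex to itself is $c_k=(J^{2k})_{11}$. We have $c_0=1$ and $c_k=2^{k-1}$ for $k\ge1$. Define
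$$F(z)=\sum_{k\ge0}c_kz^{k+1}=\frac{z(1-z)}{1-2z}.$$

**Lemma 4** *(Limiting waveform): There is a continuous $2\pi$-periodic function $H$ with*
$$H(x)=\cos x+\sum_{k\ge0}c_k\zeta^{k+1}H\big(x-(2k+2)\varphi\big)^+ .\tag{8}$$
*It satisfies $0\le H(x)-\cos x\le0.275$. It has exactly two zeros on the circle, and is positive on one arc between them and negative on the other.*

**Proof:** The right side of (8) is a contraction with factor $F(\zeta)=12597/58408$. It preserves the closed set of functions whose supremum norm and Lipschitz constant are at most $1/(1-F(\zeta))$. So there is a fixed point in that set.

The function $H-\cos$ is nonnegative, and its size and Lipschitz constant are at most $F(\zeta)/(1-F(\zeta))<0.275$. This determines the sign of $H$ except on the two arcs where $-0.275\le\cos x\le0$. On these arcs $|\sin x|>0.96$, so $H$ is strictly monotone. □

Put $h_n=A_n(\tau)$. By Lemma 1, $h_n$ has the sign of $\theta_n-\tau$.

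**Lemma 5** *(Threshold oscillation): There is a nonzero $C=|C|e^{i\psi}$ such that, for $n\ge n_0$,*
$$\left|\frac{h_n}{|C||\mu|^n}-H(n\varphi+\psi)\right|\le4000\,|\mu|^{-n_0}\,0.8^{\,n-n_0}.\tag{9}$$

**Proof:** Let $m_j$ be proportional to $\rho^{(\tau+j)/2}+\rho^{-(\tau+j)/2}$, with $m_0=1$. Listening moves level $\tau+j$ to $\tau+j\pm1$ with probability $\sqrt{pq}\,m_{j\pm1}/m_j$. The entries of $m=(m_{-1},m_{-2},m_{-3})^\top$ lie in $(0,1)$. Define
$$X_n(j)=m_j\big(V_n(\tau+j)-V^*(\tau+j)-\gamma(v_{n-1}-v)\big).$$
For $n\ge n_0$, Lemma 2 shows that the agent opens at $j=1,-4$ and listens at $j=-1,-2,-3$. Hence $X_n(1)=X_n(-4)=0$, while $X_n(0)=h_n^+$ by (1).

Write $X_n$ for the vector with entries $j=-1,-2,-3$, and let $e_1=(1,0,0)^\top$. For $n>n_0$, one Bellman step gives
$$X_n=\kappa JX_{n-1}+\kappa h_{n-1}^+e_1-\gamma D_{n-1}m,\qquad h_n=\kappa\,e_1^\top X_{n-1}-\gamma D_{n-1}.$$
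Without the $h^+$ term, the first recurrence has the solution $Y_n=-\gamma\operatorname{Re}\big(B\mu^n(\mu I-\kappa J)^{-1}m\big)$. Unrolling the recurrence for $X_n-Y_n$ yields
$$h_n=\operatorname{Re}(C\mu^n)+\sum_{k\ge0:\ n-2k-2\ge n_0}c_k\kappa^{2k+2}h^+_{n-2k-2}+R_n.\tag{10}$$
Here $|R_n|\le(\sqrt2\kappa)^{n-n_0}\|X_{n_0}-Y_{n_0}\|_2$ and $C=-B\Phi/\lambda$, where
$$\Phi=1+\omega\,e_1^\top(I-\omega J)^{-1}m,\qquad\omega=\kappa/\mu,\qquad|\omega|^2=\zeta .$$

The first row of $(I-\omega J)^{-1}$ is $(1-\omega^2,\omega,\omega^2)/(1-2\omega^2)$. Therefore
$$(1-2\omega^2)\Phi=1+\omega m_{-1}+\omega^2(m_{-2}-2)+\omega^3(m_{-3}-m_{-1}).$$
Since $|\omega|+2|\omega|^2+|\omega|^3<0.83$, we get $|\Phi|>0.17/(1+2\zeta)>1/8$. So $|C|\ge|B|/8\ge1/1600$.

Next, (6) gives $\|X_{n_0}\|_2\le0.4\sqrt3<1$, and
$$\|Y_{n_0}\|_2\le\frac{\sqrt3\,\gamma|B||\mu|^{n_0}}{|\mu|-\sqrt2\kappa}\le5|B||\mu|^{n_0}.$$
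As $\sqrt2\kappa/|\mu|<0.6$, it follows that $|R_n|/(|C||\mu|^n)\le1700\,|\mu|^{-n_0}0.6^{\,n-n_0}$.

Let $E_n$ be the left side of (9), with $h_n$ replaced by $0$ for all integers $n<n_0$. Let $\Lambda=4000|\mu|^{-n_0}$. The bound $E_n\le\Lambda\,0.8^{n-n_0}$ holds for $n\le n_0$, because $|h_{n_0}|\le0.4$ and $|H|\le1.275$. For $n>n_0$, divide (10) by $|C||\mu|^n$ and subtract (8). Induction gives
$$E_n\le\Lambda\,0.8^{\,n-n_0}\big(F(\zeta/0.64)+0.425\big)\le\Lambda\,0.8^{\,n-n_0},$$
since $F(\zeta/0.64)<0.43$. □

## 4 The vector sets

This section turns the vanishing oscillation of the thresholds into a persistent motion of the vectors.

### 4.1 A family of tied policies

For $U\subseteq\{0,1,2,\ldots\}$, define an infinite-horizon policy $\pi_U$ as follows. It keeps a counter, equal to $-1$ at time $0$, which rises when door 1 is named and falls when door 2 is named.

- It opens door 1 if the counter reaches $1$.
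- It also opens door 1 if the counter is $0$ at a time $2k+1$ with $k\in U$.
- It opens door 2 if the counter reaches $-4$.

Otherwise it listens. After opening, it follows an optimal policy for level 0.

Let $\alpha_U$ be the vector of $\pi_U$. All these policies are optimal at level $\tau-1$. Put $z=\kappa^2<0.1275$ and
$$\Delta_k=\tfrac12\gamma p\,(11-10\gamma)\,c_kz^k .$$
The $\Delta_k$ decrease with $k$. Also $\Delta_3=1.7\,(pq)^3\gamma^7(11-10\gamma)>0.0016$. By log-concavity, this inequality need only be checked at the two ends of the range of $\gamma$.

**Lemma 6** *(Tied policies are far apart): Suppose the least index $k$ at which $U$ and $U'$ differ belongs to $U$. Then*
$$\alpha_U[s_1]-\alpha_{U'}[s_1]\ge\Delta_k,\qquad\alpha_{U'}[s_2]-\alpha_U[s_2]\ge\Delta_k .$$

**Proof:** Let $d$ be the vector of opening door 1 and continuing optimally, minus the vector of $\pi_\emptyset$ started with counter $0$. Both policies are optimal at level $\tau$, so $d[s_2]=-\rho^\tau d[s_1]$. In state $s_1$ the first earns $10+\gamma v$, and the second earns at most $-1+\gamma(10+\gamma v)$. Thus $d[s_1]\ge11-10\gamma$.

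Let $a_i$ be $z^i$ times the number of counter walks that reach $0$ at time $2i+1$ with no earlier opening under $\pi_U$. Each such walk has probability $p(pq)^i$ in $s_1$ and $q(pq)^i$ in $s_2$. Hence
$$\alpha_U=\alpha_\emptyset+y(U)\,\gamma\,\big(p\,d[s_1],\ q\,d[s_2]\big),\qquad y(U)=\sum_{i\in U}a_i .$$
Since $-q\,d[s_2]\ge p\,d[s_1]$, it suffices to prove $y(U)-y(U')\ge c_kz^k/2$.

First returns to $0$ after $2l$ steps have total weight $f_l=c_{l-1}z^l$, and $f_{l+1}\le2zf_l$. Set $a_{-1}=1/z$. Splitting a walk at its last earlier visit to $0$ gives
$$a_k=\sum_{-1\le i<k,\ i\notin U}a_if_{k-i}\ \ge\ c_kz^k .$$
The weights $a_i$ with $i\le k$ are the same for $U$ and $U'$.

From any visit to $0$, the continuations that end by opening at $0$ have total weight at most $1$. This follows by induction on the number of returns allowed, since $\sum_l f_l=F(z)<1$. Now split each walk at its first visit to $0$ after time $2k+1$. The indices above $k$ contribute to $y(U')$ at most
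$$a_kF(z)+\sum_{-1\le i<k,\ i\notin U}a_i\sum_{l>k-i}f_l\ \le\ a_k\Big(F(z)+\frac{2z}{1-2z}\Big)\ <\ \frac{a_k}2 .$$
Index $k$ contributes $a_k$ to $y(U)$ and nothing to $y(U')$. Smaller indices contribute equally to both. □

### 4.2 From thresholds to vectors

For $3/2<\xi<2$ and $t>n_0$, put
$$U_t(\xi)=\{k\ge0:\ t-1-2k\ge n_0\text{ and }\theta_{t-1-2k}<\xi\},\qquad\eta_t=\frac{110\,\gamma^{t-n_0}}{1-\gamma}.$$

**Lemma 7** *(Finite-horizon vectors): If $\xi$ is none of the $\theta_n$, then every $t$-step policy tree optimal at level $\xi-1$ has a vector within $\eta_t$ of $\alpha_{U_t(\xi)}$ in each component.*

**Proof:** An optimal tree takes an optimal action at every node it reaches with positive probability. Before the first opening, counter value $j$ corresponds to level $\xi+j$. By Lemmas 1 and 2, the tree agrees with $\pi_{U_t(\xi)}$ through the first opening or through time $t-n_0$, whichever comes first.

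If both open at time $i\le t-n_0$, the state is redrawn. By (6), their expected later rewards then differ by $\gamma^{i+1}|v_{t-i-1}-v|\le\gamma^t(v+10)\le\eta_t$. Otherwise their rewards differ only after time $t-n_0$, by at most $110$ per step. □

**Lemma 8** *(Separation): Let $t,t'>n_0+2K$. Suppose some $k,l\in\{0,\ldots,K\}$ satisfy*
$$h_{t-1-2k}>0>h_{t'-1-2k},\qquad h_{t-1-2l}<0<h_{t'-1-2l}.$$
*Then $\mathbf{weak}(\mathcal V_t,\mathcal V_{t'})$ and $\mathbf{weak}(\mathcal V_{t'},\mathcal V_t)$ are both at least $\Delta:=\Delta_K-\eta_t-\eta_{t'}$.*

**Proof:** By symmetry it is enough to treat the first bound. All numbers $\xi,\xi',\xi''$ below are chosen to avoid the countably many thresholds. The hypothesis gives
$$\theta_{t-1-2l}<\theta_{t-1-2k},\qquad\theta_{t'-1-2k}<\theta_{t'-1-2l}.$$
Choose $\xi$ between the first pair, and let $\alpha\in\mathcal V_t$ be optimal at level $\xi-1$. The set $U=U_t(\xi)$ contains $l$ but not $k$.

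Take any $\beta\in\mathcal V_{t'}$, and a level $\xi'-1$ in the interval on which it is optimal. We show that $\alpha$ exceeds $\beta$ by at least $\Delta$ in some component.

Suppose $3/2<\xi'<2$. If $U_{t'}(\xi')$ contains $l$, it also contains $k$. So it differs from $U$ at an index at most $K$, and Lemmas 6 and 7 give the claim.

Suppose $\xi'\ge2$. Choose $\xi''<2$ above all $\theta_n$ with $n_0\le n\le t'$, and let $\beta''\in\mathcal V_{t'}$ be optimal at $\xi''-1$. Then $U_{t'}(\xi'')\supseteq\{0,\ldots,K\}$, so the same lemmas give $\alpha[s_2]\ge\beta''[s_2]+\Delta$. As the level increases, the $s_2$ component of an optimal vector cannot increase. Hence $\beta[s_2]\le\beta''[s_2]$.

Suppose $\xi'\le3/2$. Choose $\xi''>3/2$ below all those thresholds, and define $\beta''$ as before. Then $U_{t'}(\xi'')=\emptyset$, and in the same way $\alpha[s_1]\ge\beta''[s_1]+\Delta\ge\beta[s_1]+\Delta$. □

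### 4.3 Failure of the weak test

**Theorem 1** *(The tiger problem never stops): Let $0.75\le\gamma\le0.99$. For all sufficiently large $t$, both $\mathbf{weak}(\mathcal V_t,\mathcal V_{t-1})$ and $\mathbf{weak}(\mathcal V_{t-1},\mathcal V_t)$ exceed $0.0016$. Moreover $\inf_{t\ge1}W_t>0$. If $\gamma\ge0.9$, then $W_t>10^{-9}$ for every $t\ge1$.*

**Proof:** We have $\cos89.9^\circ>0.001$ and $\cos106.05^\circ<-0.276$. Lemma 4 and the bounds on $\varphi$ therefore give the following.

| range of $x$ | $H(x)$ | $H(x-\varphi)$ |
|---|---|---|
| $[-89.9^\circ,\ 19.34^\circ]$ | $>0.001$ | $<-0.001$ |
| $[106.05^\circ,\ 215.29^\circ]$ | $<-0.001$ | $>0.001$ |

Each arc has length $109.24^\circ$. The four angles $(t-1-2k)\varphi+\psi$, for $k=0,1,2,3$, advance in steps of $360^\circ-2\varphi$, which lies between $109.18^\circ$ and $109.22^\circ$. They leave no gap longer than one step, so each arc contains one of them.

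Consequently Lemma 8 applies with $t'=t-1$ and $K=3$, provided that $t-8\ge n_0$ and the error in (9) is at most $0.001$ for all $n\ge t-8$. Both one-sided bounds are then at least
$$\Delta_3-\eta_t-\eta_{t-1}.\tag{11}$$
This proves the first claim.

For every $t\ge1$, contraction and (6) give
$$W_t\ge\|V_t-V_{t-1}\|_\infty\ge(1-\gamma)\|V^*-V_{t-1}\|_\infty\ge g\gamma^{t-1}>0.\tag{12}$$
Together with the first claim, this proves the second.

Now let $\gamma\ge0.9$. Then $g>0.85$, $n_0\ge31$, $\gamma^{n_0}>0.036$ and $|\mu|>0.8^2$. By (12), we need only consider $t$ with $\gamma^{t-1}<1.2\cdot10^{-9}$. This number is below $0.036^6$, so $t-1>6n_0$.

For $n\ge t-8$, the error in (9) is then at most $4000\cdot0.8^{\,n-3n_0}\le4000\cdot0.8^{87}<0.001$. Also
$$\eta_t+\eta_{t-1}\le2\cdot11000\cdot\frac{1.2\cdot10^{-9}}{0.036}<0.0008 .$$
So (11) gives $W_t>0.0008$. □

### 4.4 Long-run behavior of the sets

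One might hope to rescue the test by comparing sets a fixed number of iterations apart. No such number works.

**Theorem 2** *(No limit cycle): For every $\chi>0$ there is a $c>0$ with the following property. If $t,t'$ are sufficiently large and $(t-t')\varphi$ is at distance at least $\chi$ from $2\pi\mathbb Z$, then $\mathbf{weak}(\mathcal V_t,\mathcal V_{t'})\ge c$.*

*In particular, $\liminf_t\mathbf{weak}(\mathcal V_t,\mathcal V_{t-P})>0$ for every $P\ge1$, and $(\mathcal V_t)$ has continuum many subsequential limits in the Hausdorff metric.*

**Proof:** Let $x\ne x'$ be points of the circle. The sets of $y$ with $H(x-y)>0$ and with $H(x'-y)>0$ are distinct proper arcs of equal length. By Lemma 4, each of the conditions
$$H(x-y)>0>H(x'-y),\qquad H(x-y)<0<H(x'-y)$$
therefore holds on a nonempty open set of $y$. The nonnegative multiples of $2\varphi$ are dense, so the first condition holds at some $y=2k\varphi$ and the second at some $y=2l\varphi$.

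These strict inequalities persist near $(x,x')$. The pairs at distance at least $\chi$ form a compact set. On that set we can therefore take $k,l\le K$ for a single $K$, with all four values of $H$ uniformly bounded away from zero. Apply this to $x=(t-1)\varphi+\psi$ and $x'=(t'-1)\varphi+\psi$. Lemmas 5 and 8 give the first claim with $c=\Delta_K/2$.

The claim about $P$ follows because $\varphi/\pi$ is irrational. For each $x$ on the circle, choose a subsequence along which $t\varphi\to x$ and the uniformly bounded sets $\mathcal V_t$ converge. By the first claim, different $x$ give different limits. □

**Theorem 3** *(Size): The function $V^*$ has exactly nine linear pieces, but $|\mathcal V_t|=\Theta(t)$.*

**Proof:** We count breakpoints of the value function on belief space, naming them by their levels. By (1) and (2), $\pm\theta_n$ are breakpoints of $V_n$, and there are none outside $[-\theta_n,\theta_n]$.

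Inside this interval, $V_n$ is a constant plus two convex terms, one for each observation. Breakpoints of convex summands cannot cancel. So an interior level $x$ is a breakpoint of $V_n$ exactly when $x-1$ or $x+1$ is a breakpoint of $V_{n-1}$.

For $n=\infty$ this produces the eight breakpoints $\pm(\tau-j)$, $0\le j\le3$. Between consecutive ones, the threshold rule acts identically on every observation sequence, so $V^*$ is linear there.

For finite $t\ge n_0$, every breakpoint lies in $(-2,2)$ and differs by an integer from some $\pm\theta_n$ with $n\le t$. Thus $|\mathcal V_t|\le8t+1$.

Conversely, for $n\ge n_0$ the breakpoint $\theta_n$ of $V_n$ reappears at later horizons as $\theta_n-1,\theta_n-2,\theta_n-1,\ldots$. So $\theta_n-1$ is a breakpoint of $V_t$ whenever $n_0\le n<t$ and $t-n$ is odd.

Among any four consecutive such $n$, one has $\cos(n\varphi+\psi)\ge1/2$, by the spacing used in Theorem 1. For all large $n$ of this kind, Lemma 5 and (2) put $b_{\theta_n}[s_1]-b_\tau[s_1]$ within constant factors of $|\mu|^n$. Only a bounded number of them can therefore share a threshold, and $V_t$ has $\Omega(t)$ distinct breakpoints. □

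## 5 Deciding whether the test stops

We use the following published result [Blondel and Canterini, 2003]. Given a rational probabilistic automaton and a rational cutpoint, it is undecidable whether some word has acceptance probability strictly above the cutpoint. This remains true with two letters and a fixed number of states. Call such a word *accepted*.

**Theorem 4** *(Undecidability): Fix any rational $0<\gamma<1$. Given a rational POMDP, it is undecidable whether the weak test with $\epsilon=1$ ever stops, and whether the sets $\mathcal V_t$ converge. This holds with two observations, nine actions, a fixed number of states, and an optimal value function consisting of two known vectors.*

**Proof:** Modify the automaton in three ways.

1. Add an idle letter that leaves the state unchanged.
2. Attach a parity bit that every letter flips.
3. Add a start state $\iota$, never re-entered, whose transitions are those of the initial distribution with even parity.

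Let $Z$ be the resulting state set and $M_w$ the stochastic matrix of a word $w$. Define $f\in[-1,1]^Z$ to be $0$ at $\iota$, to be $1$ at odd states, and to be the acceptance indicator minus the cutpoint at even states. Put
$$P_n=\max_{|w|=n}(M_wf)[\iota].$$
Then $P_0=0$, and $P_n=1$ for odd $n$. For even $n\ge2$, we have $P_n>0$ exactly when some word of length at most $n$ is accepted.

The POMDP has the states $Z$, two further states $s_1,s_2$, and a sink with reward zero. Its actions are the pairs $(i,\ell)$ with $i\in\{1,2,3\}$ and $\ell$ a letter.

- On $Z$, action $(i,\ell)$ has transition matrix $M_\ell$ and reward vector $\gamma M_\ell f-f$.
- On $(s_1,s_2)$, the choices $i=1$ and $i=2$ pay $(4,0)$ and $(0,4)$ and lead to the sink. The choice $i=3$ pays $(2,2)$ and leads to $\iota$.
- The observation is $1$ when the new state is $\iota$, and $0$ otherwise.

The rewards on $Z$ telescope, as in potential-based shaping [Ng *et al.*, 1999]. A $t$-step tree thus has value $\gamma^tM_wf-f$ on $Z$, where $w$ is the word on its all-zero branch. On $(s_1,s_2)$ its value is
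$$(4,0),\qquad(0,4),\qquad\text{or}\qquad\big(2+\gamma^t(M_{w'}f)[\iota]\big)(1,1),$$
where $w'$ is the word of length $t-1$ played after the observations $1,0,0,\ldots$.

The choice of $(i,w')$ is independent of the choice of $w$. So the set of all vectors is a Cartesian product, and $\mathcal V_t$ is the product of the minimal sets of its factors. The factor on $(s_1,s_2)$ consists of $(4,0)$, $(0,4)$ and, exactly when $P_{t-1}>0$, the middle vector $(2+\gamma^tP_{t-1})(1,1)$. In the limit, $V^*$ is represented by the two outer vectors, extended by $-f$ on $Z$ and by $0$ at the sink.

If no word is accepted, the middle vector is present exactly at even $t$. It exceeds each outer vector by more than $2$ in one component. Hence $W_t\ge2$ for all $t\ge2$, and also $W_1\ge4$. The test never stops, and the sets do not converge.

If some word is accepted, the middle vector is present for all large $t$. The sets then converge, and eventually $W_t\le2\gamma^{t-1}$. □

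It follows that no computable function of the input bounds the number of iterations in the runs that do stop.

## 6 Odds and ends

### 6.1 Comparison to earlier work

Kaelbling *et al.* [1998] report that, in their computation of the discounted tiger problem, the structure of the policy stops changing and the vectors eventually agree to machine precision. Theorems 2 and 3 show that, for the discounts considered here, exact value iteration never stabilizes in this way. The infinite-horizon solution is nevertheless finite.

Sondik [1978] gives a sufficient condition, finite transience, for a policy to have a piecewise-linear value function. The worst-case growth of vector sets is also well known; see [Hauskrecht, 2000]. Neither addresses whether the minimal sets converge. Zhang and Zhang [2001] use a different cheap residual, evaluated at witness points, to end an inner loop. We know of no earlier analysis of termination for the weak test.

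For finite MDPs, optimal first actions at long horizons are optimal for the infinite horizon [Shapiro, 1968]. The choice among tied actions can still vary forever, and aperiodic behavior of this kind goes back to Bather [1973]. That mechanism is present in Section 3. What is new is that it occurs in the unmodified tiger problem and separates consecutive vector sets by a fixed amount at *every* iteration.

Reducing probabilistic automata to POMDP problems is due to Madani *et al.* [2003]. Their undecidable questions concern optimal values and policies, whereas in Theorem 4 the optimal value function is known in advance.

### 6.2 When the weak bound is accurate

Say that $\alpha\in\mathcal X$ has *margin* $\delta$ if, at some belief state, it beats every other member of $\mathcal X$ by at least $\delta$. This is the quantity optimized by the usual pruning linear program.

**Theorem 5** *(Margins): In a POMDP with state set $\mathcal S$, suppose the functions represented by $\mathcal X$ and $\mathcal Y$ differ by at most $e$ everywhere. Suppose $\mathcal X$ has diameter at most $L$ in the maximum norm. If $\alpha\in\mathcal X$ has margin $\delta>0$, then*
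$$\min_{\beta\in\mathcal Y}\max_s(\alpha[s]-\beta[s])\le2|\mathcal S|\,e\,(1+L/\delta).$$

**Proof:** By the minimax theorem, there is a random $\beta\in\mathcal Y$ with $\alpha\le\mathbb E\beta+e$ componentwise. Likewise, given $\beta$, there is a random $\alpha'\in\mathcal X$ with $\beta\le\mathbb E[\alpha'\mid\beta]+e$. Evaluating at the belief state where $\alpha$ has its margin gives $\Pr(\alpha'\ne\alpha)\le2e/\delta$.

For each $s$, then, $\mathbb E(\beta[s]-\alpha[s])^+\le e+2eL/\delta$. Since $\mathbb E(\alpha[s]-\beta[s])\le e$, we get $\mathbb E(\alpha[s]-\beta[s])^+\le2e+2eL/\delta$. Sum over $s$, and choose a $\beta$ for which the sum is at most its mean. □

The vectors that keep $W_t$ large therefore have margins of order at most $\gamma^t$. Pruning with a fixed numerical tolerance would discard such vectors, which is consistent with the convergence seen in experiments.

### 6.3 A repair

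Termination can be restored without any linear programs. Keep the number
$$\widehat W_1=W_1,\qquad\widehat W_t=\min(W_t,\ \gamma\widehat W_{t-1}),$$
and stop when $\widehat W_t\le\epsilon$. The exact residual contracts by $\gamma$ at each step, so induction gives
$$\|V_t-V_{t-1}\|_\infty\le\widehat W_t\le\gamma^{t-1}W_1.$$
This test is sound, stops for every $\epsilon>0$, and never stops later than the weak test.

## 7 Contributions

This paper showed that convergence of POMDP value functions does not carry over to their minimal representations, even with two states and a piecewise-linear limit. In the tiger problem the exact vector sets grow linearly, approach no cycle, and keep the weak residual above a fixed positive number forever. For general POMDPs, termination of the weak test is undecidable. The paper also bounded the weak residual in terms of pruning margins and gave a test that always terminates.

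Both negative results use exact ties. In the tiger problem these arise from the symmetry of the sensor. We have not determined whether the vector sets converge for almost every POMDP.
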